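# Complete Unwinding Proofs for Fault-Tolerant Differential Privacy in Finite Interactive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschantz, Kaynar and Datta proved that a probabilistic automaton has differential privacy if its states can be matched by unwinding families. Their condition and its later refinements are only sufficient, and the property is undecidable even for finite automata. This paper gives a more general unwinding technique with a completeness theorem. We consider automata in which a data point triggers no response, as is always the case when the earlier theorem applies. If such an automaton is finite and has rational probabilities, then every bound above the privacy level it retains under arbitrarily small faults has a finite certificate. A certificate proves pure differential privacy for interactions of every length. We give a terminating, though inefficient, algorithm that returns either a certificate or an attack on a slightly faulty copy of the system. The main technical step is a cutoff theorem for counter machines with bounded noise.

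## 1 Introduction

**Differential Privacy for Interactive Systems.** An interactive system receives data points and queries for an unlimited time. It has *$\epsilon$-differential noninterference* [TKD11] if inserting one data point changes the probability of any observation by a factor of at most $e^\epsilon$. The main theorem of [TKD11] derives this global property from local conditions on pairs of states, called an *unwinding*.

**Formal Methods and Their Limits.** Amortised bisimulation [XCL14] and the multiplicative Kantorovich distance [CGPX14] relax those conditions. They still compare states in pairs, and they fail on some very small private systems. No effective method can succeed on all private systems, since the best $\epsilon$ of a finite labeled Markov chain cannot even be approximated [CKMP22].

We show that this obstacle disappears for guarantees that tolerate small faults. Let each random step hang with probability at most $1-e^{-\gamma}$, depending arbitrarily on the time and the transition. Let $\epsilon_\gamma(M)$ be the worst privacy loss of $M$ under such faults, and let $\epsilon_+(M)=\inf_{\gamma>0}\epsilon_\gamma(M)$.

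**Contributions.** Our results concern *quiet* automata, in which a data point is never directly followed by a response. We first replace relations on states by invariants on vectors. This elementary step contains the theorem of [TKD11] (Theorem 1). For finite quiet automata with rational probabilities, we then prove the following.

- *Soundness of truncated unwinding* (Theorem 2). If an invariant allows for small faults, its proof obligations can be dropped outside a computable compact set. The cost is an arbitrarily small addition to $\epsilon$, independent of the length of the interaction.
- *Completeness* (Theorem 3). The resulting finite certificates prove every bound above $\epsilon_+(M)$ and none below it. No restriction is placed on the hidden state.
- *Synthesis* (Theorem 4). An algorithm constructs the certificates, whereas the algorithm of [TKD11] checks a family supplied by the user.

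Completeness is relative to $\epsilon_+$, which can exceed the fault-free optimum. Proposition 2 shows that some such qualification is unavoidable.

Sections 2 and 3 set up the model. Section 4 presents the technique and Section 5 the algorithm. Sections 6 and 7 discuss related and future work. The longer proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Automata and Unwinding Families

We use the automata of [TKD11]. The inputs $I$ consist of data points $D$ and queries $Q\neq\emptyset$. The outputs consist of responses $R$ and hidden actions. Each state accepts every input, produces exactly one output, or does nothing. Each enabled action leads to one distribution over states.

Let $S$ consist of the reachable states with no hidden output, together with an inactive state $\bot$ for nontermination. For $a\in I\cup R$, let $P_a(s,s')$ be the probability that performing $a$ in $s$, followed by hidden actions, leads to $s'$. The row is zero if $s$ does not enable $a$. Let the row vector $\alpha_0$ be the distribution of the first state in $S$. We write $P_w$ for the product along a word $w$, and $J$ for the diagonal indicator of the states that accept inputs. The automaton is *quiet* if $P_dP_r=0$ for all $d\in D$ and $r\in R$.

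The examiner sees finite prefixes of the sequence of queries and responses. Differential noninterference compares the probabilities of sets of such prefixes under two input sequences that differ by one inserted data point.

An *$\epsilon$-unwinding family* consists of relations $\mathcal R^{\epsilon'}$ for $0\le\epsilon'\le\epsilon$. States related by $\mathcal R^{\epsilon'}$ enable the same actions. For each such action there are $\delta\in[0,\epsilon']$ and a bijection between their successors that respects $\mathcal R^{\epsilon'-\delta}$ and changes probabilities by a factor of at most $e^\delta$. The family *covers* $s$ and $d$ if $P_d(s,\bot)=0$ and $\mathcal R^\epsilon$ relates $s$ to each of its $d$-successors. The theorem of [TKD11] concludes $\epsilon$-differential noninterference when every reachable $s$ and every $d$ are covered.

### 2.2 Motivating Example System

Consider a system with one data point $d$ and one query $q$. It starts in $s_0$, and $d$ leads from both $s_0$ and $s_1$ to $s_1$. On $q$ it secretly picks a generator, uniformly from $\{y_1,y_2\}$ in $s_0$ and from $\{y_1,y_2,x\}$ in $s_1$. It then emits independent responses until it emits *stop*, after which it does nothing.

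| generator | 0 | 1 | stop |
|---|---|---|---|
| $y_1$ | 0.4 | 0.1 | 0.5 |
| $y_2$ | 0.1 | 0.4 | 0.5 |
| $x$ | 0.15 | 0.15 | 0.7 |

The likelihood ratio of $x$ to $y_2$ on $0^j$ is $(3/2)^j$, and so is that of $x$ to $y_1$ on $1^j$. Hence the state in which $x$ is about to emit 0 is at infinite privacy distance from every $q$-successor of $s_0$. The techniques of [TKD11, XCL14, CGPX14] must match it with such a successor, so they give no finite bound. We show below that the optimal bound is $\ln(3/2)$ and that our certificates approach it.

## 3 Modeling Faults

Call an action $a$ *random* if $P_a$ has an entry strictly between 0 and 1.

**Definition 1 (Faults).** A *$\gamma$-version* of a random action $a$ is a matrix $P$ with $e^{-\gamma}P_a\le P\le P_a$ entrywise. The only $\gamma$-version of any other action is $P_a$. The *$\gamma$-reachable* forward and backward vectors are $\alpha_0P_1\cdots P_m$ and $P_1\cdots P_m\mathbf 1$, where $m\ge0$ and each $P_i$ is a $\gamma$-version of some action.

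A forward vector $\alpha$ summarizes the past, and a backward vector $\beta$ summarizes the future. Define

$$\mathrm{loss}(\alpha,\beta)=\sup_{d\in D}\left|\ln\frac{\alpha P_dJ\beta}{\alpha J\beta}\right|,$$

with $0/0=1$. The loss is infinite if exactly one term of a quotient vanishes. Let $\epsilon_\gamma(M)$ be the supremum of the loss over $\gamma$-reachable pairs. Thus both executions suffer the same faults, and the inserted step itself is exact.

**Proposition 1.** A quiet automaton $M$ has $\epsilon$-differential noninterference iff $\epsilon_0(M)\le\epsilon$.

Appendix A has the proof. From now on a *finite* automaton has finitely many states and actions and has rational probabilities. In statements about finite automata, $e^\epsilon$ and $e^\gamma$ are rational.

**Orbits.** For nonzero nonnegative vectors with the same support, Hilbert's distance is

$$\mathrm{dist}(x,y)=\max_i\ln(x_i/y_i)-\min_i\ln(x_i/y_i),$$

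with $i$ ranging over the support. It is infinite for different supports. Nonnegative matrices do not increase it. Moving one argument of the loss by distance $\kappa$ changes the loss by at most $\kappa$.

A *$\mu$-grid vector* has largest entry 1, and its positive entries are powers of $e^\mu$. Every nonzero nonnegative vector can be rounded to one within distance $\mu$.

For finite $M$, the matrices of the non-random actions generate a finite monoid $\mathcal G$. The *forward steps* are the matrices $(GP_a)^{\mathsf T}$ and the *backward steps* are the matrices $P_aG$, for random $a$ and $G\in\mathcal G$. A forward or backward *$\gamma$-orbit* is a sequence with $\mathrm{dist}(x_{t+1},A_tx_t)\le\gamma$, where the $A_t$ are steps of that kind. It is *proper* if it starts at $\alpha_0^{\mathsf T}$ or $\mathbf 1$, respectively.

**Lemma 1.** Up to scaling, the nonzero $\gamma$-reachable vectors are the nonzero vectors $x^{\mathsf T}G$ and $Gy$, where $G\in\mathcal G$ and $x,y$ end proper forward and backward $\gamma$-orbits. An orbit starting within $\kappa$ of the proper start ends within $\kappa$ of a proper orbit with the same steps.

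*Proof.* Replacing $P_a$ by a $\gamma$-version moves an image by at most $\gamma$. Conversely, $x_{t+1}$ is a multiple of $\Theta_tA_tx_t$ for a diagonal $\Theta_t$ with entries in $[e^{-\gamma},1]$. Both $\Theta_tP_a$ and $P_a\Theta_t$ are $\gamma$-versions. For the last claim, apply the same matrices $\Theta_tA_t$ to the proper start. ∎

## 4 Unwinding Proof Technique

### 4.1 Definition, Soundness and Completeness

The *spread* of a vector is the ratio of its largest entry to its smallest positive entry. The zero vector has spread 1.

**Definition 2 (Unwinding).** An *$(\epsilon,\gamma,N)$-unwinding* consists of sets $\mathcal F$ and $\mathcal B$ of nonnegative vectors, summable and bounded respectively, such that:

1. $\alpha_0\in\mathcal F$ and $\mathbf 1\in\mathcal B$.
2. Let $\alpha\in\mathcal F$, $\beta\in\mathcal B$, and let $P$ be a $\gamma$-version. Then $\alpha P\in\mathcal F$ if its spread is at most $N$, and $P\beta\in\mathcal B$ if its spread is at most $N$.
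3. The loss is at most $\epsilon$ on $\mathcal F\times\mathcal B$.

**Theorem 1.** A quiet automaton has $\epsilon$-differential noninterference iff it has an $(\epsilon,0,\infty)$-unwinding. An automaton satisfying the hypothesis of [TKD11] is quiet, and its families define such an unwinding.

Appendix A has the proof. With $N=\infty$, an unwinding is an ordinary inductive invariant and need not have a finite description. With $N<\infty$, it ignores every computation that leaves a compact set. Such computations matter, because a hidden state that has become very unlikely can become likely again. Our main result is that ignoring them is nevertheless sound.

**Theorem 2 (Soundness).** From a finite quiet automaton $M$, $\epsilon\ge0$ and $0<\gamma\le1$, one can compute an integer $N=N(M,\epsilon,\gamma)$ with the following property. If $M$ has an $(\epsilon,2\gamma,N)$-unwinding, then $\epsilon_\gamma(M)\le\epsilon+\gamma$. In particular, $M$ has $(\epsilon+\gamma)$-differential noninterference.

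The proof treats the logarithmic gaps between the entries of a vector as counters, and the faults as noise on those counters. Appendix B shows that a bounded amount of extra noise allows a run to be replaced by one of computable length. Appendix C deduces the theorem.

A *certificate for the bound $b$* is an $(\epsilon,2\gamma,N(M,\epsilon,\gamma))$-unwinding with $\epsilon+\gamma\le b$ whose sets are finite unions of rational polyhedral cones. Its conditions are first-order statements about the reals, so they can be checked mechanically [Tar51].

**Theorem 3 (Completeness).** A finite quiet automaton $M$ has a certificate for every $b>\epsilon_+(M)$, and for no $b<\epsilon_+(M)$.

The second half follows from Theorem 2. Section 5.1 proves the first.

### 4.2 Examples: Applying the Technique

In the system of Section 2.2, the only nontrivial comparison is between $s_0$ and $s_1$ on $q$ followed by responses. Let $X,Y_1,Y_2$ be the probabilities, under faults, that the generators emit these responses. If the responses include $j$ bits and $\gamma\le\ln(4/3)$, then

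$$X\le\tfrac75\left(\tfrac34\right)^je^{\gamma j}\sqrt{Y_1Y_2}\le\tfrac7{10}(Y_1+Y_2).$$

Up to a factor $e^{\gamma}$ from the query, the quotient in the loss is $\frac23\big(1+X/(Y_1+Y_2)\big)$, which lies in $[\frac23,\frac{17}{15}]$. Without faults it tends to $\frac23$ as $j$ grows. Hence $\epsilon_+=\epsilon_0=\ln(3/2)$.

In the PINQ-like example of [TKD11], only queries are random. The two compared executions reach the same state once $t$ queries have been answered after the insertion. So $\epsilon_\gamma\le\epsilon_0+t\gamma$, and the certificates approach the optimal bound for every finite instance.

By contrast, a system that stores a data point forever and answers queries with fair coins has $\epsilon_0=0$ and $\epsilon_+=\infty$. Theorem 1 covers it, but Theorem 3 does not.

## 5 Mechanizing the Search for an Unwinding

### 5.1 Algorithm

Given $M,\epsilon,\gamma$, put $N=N(M,\epsilon+4\gamma,\gamma)$.

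1. In each direction, start with the rounding of the initial vector to the $\gamma$-grid.
2. Whenever $g$ has been found and $A$ is a step, add every grid vector $g'$ of spread at most $e^\gamma N$ with $\mathrm{dist}(g',Ag)\le4\gamma$.
3. For each vector found, use Lemma 1 to compute the end of a proper $4\gamma$-orbit within distance $\gamma$ of it.
4. If $\mathrm{loss}(x^{\mathsf T}G,G'y)>\epsilon$ for some such ends $x,y$ and some $G,G'\in\mathcal G$, return this pair.
5. Otherwise let $\mathcal F$ contain $0$ and all $x^{\mathsf T}G$ with $G\in\mathcal G$ and $x$ within $\gamma$ of a forward vector found. Define $\mathcal B$ symmetrically and return both.

**Theorem 4 (Synthesis).** For finite quiet $M$, $\epsilon\ge0$ and $0<\gamma\le1$, the algorithm terminates. It returns a $4\gamma$-reachable pair with loss above $\epsilon$, or a certificate for $\epsilon+5\gamma$.

*Proof.* There are finitely many grid vectors of bounded spread. Closed Hilbert balls, with 0 added, are polyhedral cones, and so are their linear images.

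The sets in Step 5 are closed under non-random actions. A $2\gamma$-version of a random action sends a member to 0, or to within $3\gamma$ of some $Ag$. If the image has spread at most $N$, its rounding was added in Step 2. Finally, each nonzero member is within $2\gamma$ of a vector tested in Step 4, so the loss is at most $\epsilon+4\gamma$. ∎

To finish the proof of Theorem 3, let $b>\epsilon_+(M)$. Choose $\gamma$ and $\epsilon$ with $\epsilon_{4\gamma}(M)\le\epsilon\le b-5\gamma$. The algorithm then returns a certificate.

### 5.2 Limits of Mechanization

The next result adapts a construction of [CKMP22]. It shows that $\epsilon_+$ cannot be replaced by $\epsilon_0$ for any decidable notion of certificate.

**Proposition 2.** No recursively enumerable set contains all finite quiet automata with $\epsilon_0\le\ln2$ and none with $\epsilon_0=\infty$.

*Proof.* Whether a probabilistic finite automaton accepts some word with probability above $1/2$ is recursively enumerable and undecidable [Paz71]. Given one, take its letters and a new symbol $\#$ as queries.

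In *test mode*, simulate the automaton. On $\#$, answer *go* and restart if it accepts, and otherwise answer *stop* and halt. In *fair mode*, choose between these answers by a fair coin. The first query only selects the mode: fair if no data point has arrived, and a uniformly random mode otherwise. Data points have no other effect.

The only nontrivial quotient is $(1+r)/2$, where $r$ is the likelihood ratio of test mode to fair mode. If all acceptance probabilities are at most $1/2$, then $0\le r\le2$, so $\epsilon_0\le\ln 2$. Otherwise, repeating a suitable word makes $r$ unbounded. A set as in the statement would therefore decide the problem. ∎

## 6 Related Work

**Proof Techniques for Transition Systems.** The closest techniques are those of [TKD11], Xu, Chatzikokolakis and Lin [XCL14], and Chatzikokolakis, Gebler, Palamidessi and Xu [CGPX14]. The latter two also handle nondeterministic concurrency, which we do not. Section 2.2 shows that all three are incomplete even for fault-tolerant bounds.

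**Deciding Differential Privacy.** Chistikov, Kiefer, Murawski and Purser [CKMP22] decide whether some finite bound exists for unambiguous and unary automata. Assuming Schanuel's conjecture, they also do so for finitely ambiguous automata and bounded languages. Chadha, Sistla and Viswanathan [CSV21] decide privacy for a class of online algorithms with Laplace noise. These results restrict the structure of the system and need no fault tolerance, so they are incomparable with ours. Colcombet and Daviaud [CD16] compare distance automata up to a relative error. Applied to log-probabilities, such an error grows with the interaction and does not give a fixed $\epsilon$.

**Robust Verification.** The idea that noise can remove undecidability comes from work on hybrid systems by Fränzle [Fra99] and by Asarin and Bouajjani [AB01]. Our grid construction follows that idea. It needs a compact state space, and Theorem 2 supplies the reduction to one. Lossy counter machines [May03] allow errors of unbounded size, whereas ours are bounded at each step. Privacy under imperfect randomness was studied, in a different model, by Dodis et al. [DLMV12]. Hilbert's distance and the decomposition of walks into cycles are classical tools.

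## 7 Future Work

Our cutoff comes from a nested induction and is far too large for practice. We have not determined the complexity of the problem solved in Theorem 4. It would also be useful to restrict faults to those that cannot depend on stored data, and to treat automata that are not quiet.

## Appendix A: Basic Properties

**Proof of Proposition 1.** It suffices to compare single nonempty prefixes [TKD11, Appendix C]. The probability of a prefix $\vec e$ under inputs $\vec i$ is a sum of terms $\alpha_0P_w\mathbf 1$. The words $w$ in the sum end in a query or response, yield $\vec e$ when data points are erased, and have inputs forming a prefix of $\vec i$.

By quietness, we may omit words in which a response directly follows a data point. At most one word remains, since each block of data points must directly precede the next query. It exists iff the queries of $\vec e$ form a prefix of those of $\vec i$.

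For neighboring inputs, the two words are therefore both absent, equal, or of the form $uv$ and $udv$ with $v$ starting with an input. In the last case their probabilities are $\alpha J\beta$ and $\alpha P_dJ\beta$, where $\alpha=\alpha_0P_u$ and $\beta=P_v\mathbf 1$. So $\epsilon_0(M)\le\epsilon$ is sufficient.

Conversely, take any $u,v,d$. Both quantities vanish if $v$ starts with a response, or if a response directly follows a data point within $u$ or $v$. We have $J\mathbf 1=P_a\mathbf 1$ for every input $a$. Hence an empty $v$, or a final data point of $v$, can be replaced by a query. The pair then arises from neighboring inputs as above. ∎

**Proof of Theorem 1.** An $(\epsilon,0,\infty)$-unwinding contains all 0-reachable vectors. These vectors themselves form one if $\epsilon_0(M)\le\epsilon$. This proves the equivalence.

Now assume the hypothesis of [TKD11]. Each $d$-successor of $s$ is related to $s$ and so accepts inputs. Thus $M$ is quiet and $P_dJ=P_d$.

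Let $\mathcal F$ contain all subdistributions on $S$. Let $\mathcal B$ contain the $\beta\in[0,1]^S$ with $\beta(s)\le e^{\epsilon'}\beta(s')$ whenever one of the families relates $s,s'$ at index $\epsilon'$, in either order. Summing over the bijections shows that each $P_a$ preserves these inequalities. Covering shows that $(P_d\beta)(s)$ and $(J\beta)(s)$ are within a factor $e^\epsilon$ for each $s$. Averaging over $s$ gives condition 3. ∎

## Appendix B: Counter Machines with Bounded Noise

Notation in this appendix is local to it.

A *machine* has finitely many control states, $k$ counters $v\in\mathbb N^k$, a threshold $B\ge1$, and finitely many transitions. A transition changes the control state and has:

- a guard prescribing $\min(v_i,B)$ for every $i$;
- a partial map $f$ on the counters and an increment $b\in\mathbb Z^k$, producing $v'_j=b_j+\sum_{f(i)=j}v_i$, which must be nonnegative;
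- an integer weight vector whose first coordinate is 1.

Counters outside the domain of $f$ are *discarded*. A machine is *conservative* if every $f$ is total. The *size* of a configuration is $\sum_i v_i$. The weight $\mathrm{wt}(\rho)$ of a run is the sum of its transition weights, and we measure weights in the maximum norm. The machine $\mathcal A^{+c}$ may add any integer vector in $[-c,c]^k$ to each increment of $\mathcal A$, without changing the weight.

**Proposition 3.** There are computable integers $c_k$ with the following property. From a machine $\mathcal A$ with at most $k$ counters and a rational $\theta\in(0,1)$, one can compute $N$ such that:

**(S)** Let $T,T'\ge N$ be real. Let $\rho$ be a run of length at most $T$ whose endpoints have size at most $1/\theta$. Then $\mathcal A^{+c_k}$ has a run $\rho'$ with the same endpoints and $\|\mathrm{wt}(\rho')/T'-\mathrm{wt}(\rho)/T\|\le\theta$.

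**(G)** Let $\rho$ have length $T$ and size at most $T/N$ throughout. Then $\mathcal A^{+c_k}$ has a run with the same endpoints and length at most $4T$ that visits a configuration of size at most $N$.

It is essential that $c_k$ does not depend on $\mathcal A$. Taking $T'=N$ in (S) gives a run of length at most $2N$. We prove the proposition by induction on $k$, first for conservative machines (B.2) and then for all machines (B.3).

### B.1 Moving the Endpoints of a Run

A *line* follows one counter through the successive maps $f$. Two lines that meet remain together.

**Lemma 2.** Let $W\ge B$ bound the $\ell_1$-norms of the increments. Consider a run of length at least $\tau$, and $e\in\mathbb Z^k$ with $\|e\|_1\le\tau$. Suppose that at one endpoint every counter in the support of $e$ is at least $5kW\tau$. Then $\mathcal A^{+1}$ has a run of the same weight with $e$ added to that endpoint and the other endpoint unchanged.

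*Proof.* A line loses at most $W$ per step. At the start of the run, the lines from the support of $e$ stay at least $B+\tau$ for $\tau$ steps, unless discarded. They can carry the discrepancy without changing a guard, while the noise removes one unit per step.

At the end of the run, consider a counter of value at least $5kW\tau$. Its ancestors $\tau$ steps earlier total at least $(5k-1)W\tau$, so one of them holds at least $4W\tau$. The line of that ancestor stays at least $3W\tau$. Build up the discrepancy along these lines, one unit per step. ∎

### B.2 Conservative Machines

Let $c=c_{k-1}$, with $c_{-1}=0$, and let $c'=(k+1)c+3$. We prove (S) and (G) with noise $c'$, and with $3T$ in place of $4T$. For $k=0$, (G) is trivial and (S) needs only Step 5, with no moves.

Let $W\ge B$ bound the weights and the $\ell_1$-norms of the increments of $\mathcal A^{+c'}$. The size then changes by at most $W$ per step. Put $C=100kW$ and assume $\theta\le1/10$.

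A *constant* or *bounded* quantity has a bound computable from $\mathcal A$ and the parameters chosen so far, independently of the run. Factors hidden by $O(\cdot)$ depend only on $k$ and $W$. It suffices to prove (S) with error $O(\theta)$.

To *delete* a set of disjoint lines is to form a machine with fewer counters, as follows. It records their positions in its control state. It allows only transitions that keep them distinct and whose guards on them equal $B$. It discards any counter sent onto them.

#### Step 1: Landmarks

Put $\sigma=\theta/(100CW)$.

**Claim 1.** There are constants $B_1$ and $\xi>0$ such that the following holds for all $V$ above a constant. A run of length $\ell_0=\lfloor\sigma V\rfloor$ starting at size $V$ can be replaced by a run of $\mathcal A^{+(c+1)}$, with the same endpoints and length at most $2\ell_0$, that visits a *landmark*. This is a configuration in which each counter is *small* (at most $B_1$) or *large* (at least $\xi$ times the size).

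*Proof.* Let $B_1\ge1$ bound the constants of (G) for all machines obtained by deleting at least one line. We construct nested time windows. Window $i$ has length $\ell_i$ and carries $i$ disjoint lines, each at least $\ell_i$ throughout. Window 0 is the whole run.

Let $\tau=\lfloor\ell_i/(40kW^2)\rfloor$ and examine the $\tau$ steps after the midpoint of window $i$. Suppose the counters off the lines total more than $\tau/B_1$ at some time $t$ there. This always happens for $i=0$. Put $\ell_{i+1}=\lfloor\tau/(5k^2WB_1)\rfloor$. As in Lemma 2, the largest of these counters ends a line that is at least $\ell_{i+1}$ during $[t-\ell_{i+1},t]$. That line is disjoint from the others, since it is so at time $t$. This interval is window $i+1$.

The construction stops at some $i$ with $1\le i\le k$. Delete the $i$ lines and apply (G) to the $\tau$ steps. Then restore the lines. They stay at least $\ell_i-4W\tau\ge\ell_i/2$, so all guards hold. The new run visits a configuration whose other counters total at most $B_1$. Since $\ell_i$ is at least a constant fraction of $V$, this is a landmark.

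After the replaced steps, only the values of the lines can differ from the original. In each version their total change is at most $\tau$ plus $W$ times the length, so the difference has $\ell_1$-norm at most $7W\tau$. Lemma 2 removes it in the rest of the window. ∎

#### Step 2: Bridges

Let $N_1$ be a large constant, to be fixed in Step 4. Cut the given run into pieces from left to right. At size $V<N_1$, take one step. At size $V\ge N_1$, take a *long piece* of $\lfloor V/C\rfloor$ steps.

Apply Claim 1 at the start of each complete long piece. Its weight changes by at most $3W\sigma V$, which is at most $\theta$ times its length.

A *bridge* is the part of the modified run between the landmarks of two consecutive long pieces. A bridge starting at size $V$ has length between $V/(2C)$ and $2V/C$.

#### Step 3: Rescaling a Bridge

Fix a small $\delta\le\theta/(2C)$ and put $V_L=(1+\delta)^L$. A *shape* $u$ specifies a control state, the set of large counters, and the values of the small ones. It also gives each large counter $i$ a multiple $x_i$ of $\delta$ in $[\xi/2,2]$. There are boundedly many shapes.

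The *cell* $(u,L)$, of *level* $L$, contains the matching configurations with $|v_i-x_iV_L|\le\delta V_L$ for all large $i$. Assign each landmark to a cell containing it, with its size in $[V_L,V_{L+1})$.

**Claim 2.** For small enough $\delta$ there is a constant $L_{\min}$ with the following property. Let a bridge $\beta$ lead from $(u,L)$ to $(u',L+j)$. Let $L,L'\ge L_{\min}$ and $|j'-j|\le1$, and put $\lambda=V_{L'}/V_L$. Then $\mathcal A^{+c'}$ has a run from any configuration of $(u,L')$ to any configuration of $(u',L'+j')$, with weight within $\delta V_{L'}$ of $\lambda\,\mathrm{wt}(\beta)$.

*Proof.* The line of the largest initial counter stays above $V_L/(2k)$ along $\beta$. Build a machine with $k-1$ counters and three phases.

1. Starting from zero, it loads its counters, adding up to $\lceil1/\delta\rceil$ to each per step.
2. It simulates $\mathcal A^{+(c+1)}$ with that line deleted, between the control states and line positions at the ends of $\beta$.
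3. It unloads its counters to zero at the same rate.

The first transitions of phases 2 and 3 check that the small counters have exactly the values given by $u$ and $u'$. The weights record the amounts loaded and unloaded, the number of steps spent doing so, and the weight and total increment of the simulated transitions.

The bridge gives a run of length at most $V_L$, with $O(\delta V_L)$ steps in phases 1 and 3. Apply (S) with $T=V_L$, $T'=V_{L'}$ and tolerance $\delta$. Only boundedly many machines arise, so one $L_{\min}$ serves them all.

The new run spends $O(\delta V_{L'})$ steps in phases 1 and 3, so the total noise there is $O(\delta V_{L'})$. Its simulation phase therefore starts and ends with the correct small counters, and with large counters within $O(\delta V_{L'})$ of $\lambda$ times the original ones.

Restore the deleted line with $\lambda$ times its original initial value, rounded. At each step, give it noise equal to minus the total noise just introduced on the other counters. The simulation has at most $3V_{L'}/C$ steps, so the line stays above $B$. By conservativity, the size changes by the recorded total increment. Hence the final value of the line is also correct up to $O(\delta V_{L'})$.

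Both endpoints are now within $O(\delta V_{L'})$ of the desired ones, and differ from them only in large counters. For small $\delta$ these counters exceed $\xi V_{L'}/2$, and the run has at least $V_{L'}/(3C)$ steps. Two applications of Lemma 2 finish the proof. The total noise is at most $(c+1)+kc+2=c'$. ∎

We also take $L_{\min}$ large enough that all cells used below are nonempty.

A *move* is a bridge placed at a level $L'$, with one of the three *displacements* $j'$. Its *nominal weight* is $\lambda\,\mathrm{wt}(\beta)$, so its nominal length lies between $V_{L'}/(2C)$ and $V_{L'}$. Claim 2 realizes a move with error at most $\theta$ times its nominal length. Displacements of moves are bounded.

#### Step 4: Changing Level, and the Proof of (G)

A *walk* is a nonempty sequence of moves with matching cells. For a constant $R$, call it *direct* if it visits each level at most $R$ times and stays within $R$ of the interval between its end levels. By summing a geometric series, its nominal length is at most a constant times $V_L$, where $L$ is its higher end level.

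**Claim 3.** There are constants $R_0,R$ with the following property. Given a walk from shape $u$ to shape $u'$ with displacement $\Delta$, there is a direct one with displacement $\Delta'$ in each of these cases:

- (a) $\Delta'=\Delta$.
- (b) $\Delta$ and $\Delta'$ are both at least $R_0$, or both at most $-R_0$.
- (c) The given walk uses unaltered bridges, $u=u'$, $\Delta=0$, and $\Delta'$ is arbitrary.

*Proof.* Work in the graph of shapes. Remove simple cycles until a nonempty base walk with boundedly many moves remains, visiting the same shapes.

The displacements available to a simple cycle form an interval of at least three integers, centered at its unaltered displacement. Call the cycle *rising* if the interval contains a positive integer, and *falling* if it contains a negative one. For a rising cycle the interval contains 1 or two consecutive positive integers, so every large integer is a sum of its positive members. Inserting copies into the base walk therefore gives direct walks of all large displacements. Falling cycles are symmetric. If both kinds are available, boundedly many copies also give any bounded displacement.

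In (b), some removed cycle has the sign of $\Delta$. In (c), the walk splits into simple cycles whose displacements sum to zero, so both kinds are available. In (a), we may now assume that $|\Delta|<R_0$ and that the removed cycles do not have displacements of both signs. Then only boundedly many have nonzero displacement, and we put those back. ∎

Put $L_0=L_{\min}+R$. Choose $N_1\ge10W/\theta$ large enough for Claim 1, and so that all landmarks have level at least $L_0$. In case (c), a direct walk from $(u,L)$ to $(u,L_0)$ followed by one back is called a *detour*.

To prove (G), we may assume that the size always exceeds $N\ge N_1$. All pieces are then long. For large $N$, the bridges have total length at least $T/2$. If their landmarks lay in distinct cells, a geometric sum would bound this length by a constant times $T/N$. So for large $N$ some cell is repeated.

Insert a detour at a landmark in that cell, realized by Claim 2 so that it returns to the same configuration. It visits a configuration of bounded size. Its length is at most a constant times $T/N$, so the whole run has length at most $3T$.

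#### Step 5: The Proof of (S)

The endpoints have size at most $1/\theta$, so all long pieces are complete. Every configuration outside the interior of a maximal chain of bridges has bounded size. Call these configurations *anchors*. Also choose one anchor in each cell $(u,L_0)$.

We view the run as a *path*. Its vertices are anchors and, inside the chains, cells. Its edges are single steps and moves. Weights and lengths of paths are nominal. A path is *$K$-thin* if it visits each vertex at most $K$ times. Put $\lambda=T'/T$.

**Claim 4.** For each $K$ there is a constant $N(K)$ with the following property. If $T,T'\ge N(K)$, then a $K$-thin path $\pi$ between anchors, of length at most $2T$, can be replaced by a run of $\mathcal A^{+c'}$. The run has the same endpoints, visits all anchors of $\pi$, and has weight within $O(\theta)T'$ of $\lambda\,\mathrm{wt}(\pi)$.

*Proof.* Cutting at the anchors gives boundedly many single steps and walks. Keep the single steps. For one walk, let $L$ be the highest level at which a move starts. Its length $\ell$ is at least $V_L/(2C)$ and, by thinness, at most a constant times $V_L$. Choose an integer $s$ with $(1+\delta)^s$ within a factor $1+\delta$ of $\lambda$.

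Fix a constant $h$. Suppose first that $L$ and $L+s$ are both at least a constant $L_1$, chosen large after $h$. Shift by $s$ every move starting at level at least $L-h$.

The other moves form stretches whose ends are near level $L-h$, apart from the two anchors. By thinness, the number of stretches is bounded independently of $h$. Replace them by direct walks joining the shifted moves and the anchors. Use Claim 3(a) for the inner stretches and Claim 3(b) for the first and last.

The old stretches have total length at most a constant times $V_{L-h}$, and the new ones at most a constant times $V_{L+s-h}$. These constants do not depend on $h$. For large $h$, the realized walk therefore has error $O(\theta)\lambda\ell$.

If $L<L_1$, realize the walk unchanged. If $L\ge L_1>L+s$, use the construction above with shift $L_1-L$. In these two cases, and for the single steps, the error is at most a constant times $1+\lambda$. Since $1+\lambda\le2T'/N(K)$, the claim follows for large $N(K)$. ∎

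Now consider the whole path. Mark its endpoints, one visit to each of its anchors, and, for each shape occurring among its cells, one visit of lowest level. Fix a small constant $\zeta$. Between consecutive marks, repeatedly cut out simple cycles of length at most $\zeta T$. Two visits to a vertex with no mark between them are then more than $\zeta T$ apart. So the remainder is $K$-thin for a constant $K$.

We base each removed cycle at an anchor. If it contains one, start it there. Otherwise let $(u,L)$ be a lowest cell on it. Shift the cycle down to start at the anchor in $(u,L_0)$, and give it multiplicity $V_L/V_{L_0}$.

For each shape $u$ used in this way, add one detour through that anchor at the marked visit of $u$. It exists by Claim 3(c). The marked level is at most $L$, and $V_L\le2C\zeta T$. For small enough $\zeta$, the detours therefore have total length at most $\theta T$. The remainder with its detours is still thin for a constant $K$. Rescale it by Claim 4.

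Each based cycle is 2-thin. If its length exceeds $N(2)$, rescale it by Claim 4 to length about $N(2)$ and increase its multiplicity accordingly. Otherwise realize it unchanged. Each removed cycle $\chi$ is thus represented by a closed run $\chi'$ of bounded length and a real multiplicity $n_\chi$, with

$$\|n_\chi\mathrm{wt}(\chi')-\mathrm{wt}(\chi)\|\le O(\theta)\cdot\mathrm{length}(\chi).$$

There are boundedly many possible runs $\chi'$. Insert each at its anchor $\lfloor\lambda\sum n_\chi\rfloor$ times, summing over the cycles it represents. Rounding contributes a bounded error. The total error is $O(\theta)T'$ for large $N$, which proves (S).

### B.3 Machines That Discard Counters

Regard the counters as piles of tokens, created and removed by the increments. We define a conservative machine $\mathcal A'$ that splits $v=x+y$ into *active* and *retired* tokens.

It keeps $x$ in its counters and $\min(y,B)$ in its control state, which suffices to evaluate guards. It simulates a transition only when the counters to be discarded have no active tokens, so $f$ can be extended to a total map. In each step it may also retire up to $W+1$ tokens per counter. Retired tokens move or are discarded with their counter and are never otherwise removed, so $\min(y,B)$ can be updated. Given the initial $y$, a noisy run of $\mathcal A'$ lifts to a run of $\mathcal A$ with the same noise and weight.

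For (S), retire each token that $\rho$ discards as soon as it exists. This gives a run of $\mathcal A'$ ending with $y=0$. Apply B.2 and lift the result.

For (G), we may assume $T\ge N$, since otherwise the size is zero. Split $\rho$ into three nearly equal parts. Retire tokens as before, with one exception. Tokens present at the start of part 2 and discarded in part 3 are retired during part 2, one per step. There are at most $T/N$ of them. Now every token that is retired at the end of part 1 is discarded in part 2.

Apply conservative (G) to parts 1 and 3. This gives two times at which $x$ is bounded. The lines of the counters holding retired tokens at the first time are all discarded before the second. Record these lines in the control state, and use conservative (S) to shorten the run between the two times to bounded length.

In the shortened run those lines are still all discarded. At its end $y$ is therefore bounded, and so is $v=x+y$. The total length is at most $4T$ for large $N$. Taking $c_k=2c'$ completes the proof of Proposition 3. ∎

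### B.4 Reaching a Target

**Proposition 4.** Let $\mathcal A$ have $k$ counters, and let $Z$ be a set of configurations defined by a Presburger formula. One can compute $N$ such that, if $\mathcal A$ reaches $Z$ from $(q,0)$, then $\mathcal A^{+(c_k+k)}$ does so within $N$ steps.

*Proof.* Let $W\ge B$ bound the $\ell_1$-norms of the increments of $\mathcal A^{+(c_k+k)}$, and put $\Lambda=c_k(5kW+1)$. In each control state, $Z$ is effectively a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$ with $b,p_i\in\mathbb N^k$ [GS66].

Splitting by residues, we may assume that every $p_i$ is divisible by $\Lambda$. Next, split according to the order of the coefficients, and for increasing coefficients replace $p_i$ by $p_i+\dots+p_r$. We may then assume that the supports of $p_1,\dots,p_r$ are nested and decreasing. It suffices to treat one such set.

Extend $\mathcal A$ by a final test. Each test step subtracts some $p_i$, with $i$ nondecreasing, or finishes by discarding all counters. The first test step that subtracts nothing from counter $j$ checks by its guard that this counter equals $b_j$. By (S), there is a finishing run of computable length with noise $c_k$.

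Suppose its test starts at $v$ and subtracts $p_i$ exactly $m_i$ times. Then $v^*=b+\sum m_ip_i$ lies in $Z$. If $t_j$ steps subtract from counter $j$, then $|v_j-v_j^*|\le c_kt_j$ and $v_j^*\ge\Lambda t_j$. Hence $v_j\ge5kW|v_j-v^*_j|$. The run to $v$ has at least $v_j/W$ steps. Applying Lemma 2 to one counter at a time makes it end at $v^*$. ∎

## Appendix C: Proof of Soundness of Truncated Unwinding

Let $n=|S|$. Let $p$ be the least positive entry of $\alpha_0$ and of the matrices $P_a$. The positive entries of forward and backward steps lie in $[p,1]$. Put $c=c_{2n}+2n$, and choose $0<\mu\le\gamma/(2nc+5)$ with $e^\mu$ rational. We can fix $\mu$ before building a machine because $c$ depends only on $n$.

**Encoding an orbit.** Describe a $\mu$-grid vector $g$ by listing its support in nonincreasing order of entries. This list is the control state. The counters hold the *gaps*: the logarithms of the ratios of consecutive entries, divided by $\mu$. Let $\bar g$ be obtained by truncating every gap at a threshold $B$.

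Let $A$ be a step with $Ag\ne0$. For $j$ in the support of $Ag$, let $i(j)$ be the first listed state with $A(j,i(j))>0$, and put

$$o_j(g)=\ln\frac{(Ag)_j}{g_{i(j)}}\in[\ln p,\ln n].$$

For large $B$ we have $0\le o_j(\bar g)-o_j(g)\le ne^{-\mu B}/p\le\mu$.

Consider each integer vector $m$ with minimum 0 for which the entries of $\mu m-o(\bar g)$ lie in an interval of length $\gamma+3\mu$. Include a transition to the grid vector proportional to $(g_{i(j)}e^{\mu m_j})_j$. The $m_j$ are bounded independently of $B$, and we take $B$ larger than all of them.

These are legal transitions. Gaps of at least $B$ cut the list into clusters, and the guard determines all ratios within a cluster. New entries derived from different clusters keep the order of their clusters, so the guard determines the new list. Each new gap is a constant, determined by the guard, plus the sum of the old gaps of at least $B$ between two clusters. No old gap is used twice.

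By construction, the machine can move from $g$ to every grid vector within $\gamma+2\mu$ of $Ag$, and only to vectors within $\gamma+4\mu$. Hence the rounding of a $\gamma$-orbit is a run. Conversely, noise $c$ moves a vector by at most $nc\mu$, so a noisy run is a $2\gamma$-orbit.

Run the forward and backward machines in parallel, with $2n$ counters in total. Each may wait before moving to the rounding of its initial vector, so the two orbits may have different lengths.

**Shortening a pair of orbits.** Take a $\gamma$-reachable pair of nonzero vectors. By Lemma 1, write it as $(x^{\mathsf T}G,G'y)$. Let $g,g'$ be the roundings of $x,y$, and put $z=g\otimes g'$.

Fix a large integer $B'$. Let $Z$ contain the configurations with the same control state as $(g,g')$ whose tensor product $z'$ satisfies this condition: for any two positive entries, the log-ratios in $z$ and $z'$ agree after truncation to $[-\mu B',\mu B']$. These are linear conditions on the counters, and only finitely many sets $Z$ arise.

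Proposition 4 gives a noisy run into $Z$ whose length has a computable bound, independent of the pair. Its orbits start within $(nc+1)\mu$ of the proper starts. Each element of $\mathcal G$ is a product of fewer than $|\mathcal G|$ matrices. So by Lemma 1, its final vectors, multiplied by $G$ and $G'$, are within $(nc+1)\mu$ of $2\gamma$-reachable vectors obtained from at most $L$ actions, for a computable $L$.

Put $N=\lceil(e^{2\gamma}/p)^{L+1}\rceil$. All vectors obtained from at most $L$ actions have spread at most $N$, so they belong to any $(\epsilon,2\gamma,N)$-unwinding. If one exists, the loss at $z'$ is thus at most $\epsilon+2(nc+1)\mu\le\epsilon+1$.

**Transferring the bound.** For each $d$, the quotient in the loss is $(a\cdot z)/(b\cdot z)$, where $a=GP_dJG'$ and $b=GJG'$. Their positive entries lie in $[p,1]$. If the quotient at $z'$ is $0/0$, so is the quotient at $z$, since the supports agree.

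Otherwise, scale $z$ and $z'$ so that their largest entry on the support of $b$ is 1. It occurs at the same position in both. No entry of $z'$ on the support of $a$ reaches $e^{\mu B'}$, since the quotient would then be at least $pe^{\mu B'}/n^2>e^{\epsilon+1}$. On the supports of $a$ and $b$, corresponding entries of $z$ and $z'$ are therefore equal or both at most $e^{-\mu B'}$.

The numerators thus differ by at most $n^2e^{-\mu B'}$, and so do the denominators. At $z'$ both are at least $pe^{-\epsilon-1}$. For $B'$ computable from $n,p,\epsilon,\mu$, the logarithms of the two quotients differ by at most $\mu$.

Undoing the two roundings adds at most $2\mu$. The original pair therefore has loss at most $\epsilon+(2nc+5)\mu\le\epsilon+\gamma$. Hence $\epsilon_0(M)\le\epsilon_\gamma(M)\le\epsilon+\gamma$, and Proposition 1 completes the proof of Theorem 2. ∎
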